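# Online Diverse Learning to Rank without a Model of Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the diverse cascade model, an item attracts the user according to what it adds to the items above it. Algorithms designed for this model use topic features to compute that gain. We ask what happens to CascadeKL-UCB, which keeps one click rate per item and assumes that items do not interact. We prove that it diversifies anyway. On every instance without ties, it almost surely settles on a locally optimal list, and earns that list's reward in all but $O(\log n)$ of the first $n$ rounds. With $K$ positions and a coverage function of curvature $\kappa\le1$, this reward is at least $K/(K+\kappa(K-1))>1/2$ times the optimum. This almost-sure ratio is tight for every $K$ and $\kappa$, and a small randomization handles ties. The two standard feature-based baselines, LSBGreedy and CascadeLinUCB, have no positive almost-sure ratio, even with three items and two topics.

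## 1 Introduction

A ranked list should account for two effects. Users stop reading once they are satisfied, and they have little interest in items that repeat earlier ones. Gupta et al. [1] combined these effects in the *diverse cascade model*. They proposed an algorithm for it, CascadeLSB, and compared it with three baselines that each ignore one of the effects.

One outcome of that comparison is puzzling. In the synthetic experiment of [1], LSBGreedy [4] and CascadeLinUCB [5] are given topic features and suffer linear regret. CascadeKL-UCB [3] has no features and cannot represent redundancy, yet it finds the optimal diverse list. *Is this an accident of the example, or does a learner that is blind to diversity always diversify?*

The usual analysis does not apply. The click rate of an item depends on the items above it, and their positions depend on their own click rates. So there is no fixed mean for a confidence interval to cover. An item can hold its rank on clicks earned in an earlier list, and a good item might be tested only when it is redundant.

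We answer the question as follows.

- We define *stable lists* and show that each achieves the fraction $\gamma_\kappa=K/(K+\kappa(K-1))$ of the optimal click probability.
- We prove that CascadeKL-UCB, CascadeUCB1, and other policies with a concave index converge almost surely to a stable list when there are no ties. To our knowledge, this is the first guarantee for these algorithms under submodular attraction probabilities.
- We show that, when attraction probabilities are positive, the possible limits are exactly the stable lists. It follows that $\gamma_\kappa$ cannot be improved.
- We show that LSBGreedy and CascadeLinUCB can converge to arbitrarily bad lists, on instances where CascadeKL-UCB converges to an optimal one.

Section 2 recalls the model. Sections 3 and 4 introduce stable lists and the algorithms, and Section 5 states the main results. Section 6 returns to the comparison in [1]. Sections 7 and 8 cover earlier work and open questions. The longer proofs are in the appendices.

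We write $x^+=\max\{x,0\}$.

## 2 Background

### 2.1 Diverse Cascade Model

Let $E=\{1,\dots,L\}$ be the set of items and let $2\le K\le L$. Let $g$ be a monotone submodular function on subsets of $E$ with $g(\emptyset)=0$. The *attraction probability* of an item $e\notin S$ placed after the items $S$ is
$$w(e\mid S)=g(S\cup\{e\})-g(S).$$
We assume throughout that $c_{\max}=\max_e g(\{e\})<1$.

A *list* $A=(a_1,\dots,a_K)$ consists of $K$ distinct items. Its attraction probabilities are $b_k=w(a_k\mid\{a_1,\dots,a_{k-1}\})$. Items attract independently, and the user reads from the top, clicks on the first attractive item, and leaves. The click probability is
$$f(A)=1-\prod_{k=1}^K(1-b_k),$$
and $A^*$ denotes a maximizer. In round $t$, the learner displays a list $A_t$. It *observes* the items up to and including the click, or all $K$ items if there is no click.

In [1], $g(S)=\langle c(S),\theta^*\rangle$, where $c(S)\in[0,1]^d$ is the coverage of $d$ topics and $\theta^*$ is a distribution over topics. The features are $\Delta(e\mid S)=c(S\cup\{e\})-c(S)$. Our upper-level description by $g$ also includes the ordinary cascade model [2], where $g$ is additive, and the hybrid model of [6]. All our counterexamples use the *probabilistic coverage* from the experiments of [1],
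$$c_j(S)=1-\prod_{e\in S}(1-\bar w(e,j)),$$
where $\bar w(e,j)$ is the *attractiveness* of item $e$ in topic $j$.

### 2.2 Curvature and Ties

The function $g$ has *curvature at most* $\kappa\in[0,1]$ [8] if $w(e\mid S)\ge(1-\kappa)w(e\mid\emptyset)$ whenever $e\notin S$. Every instance satisfies this with $\kappa=1$. The ordinary cascade model is the case $\kappa=0$.

We call an instance *generic* if two different items never share a positive attraction probability. That is, $w(e\mid S)=w(e'\mid S')>0$ with $|S|,|S'|<K$ implies $e=e'$. If different items never share a nonzero feature vector, then the instance is generic for almost every $\theta^*$.

## 3 Stable Lists

Let $S=\{a_1,\dots,a_{K-1}\}$. We call the list $A$ *stable* if
$$b_1\ge b_2\ge\dots\ge b_K=\max_{e\notin S}w(e\mid S).$$
Such a list confirms the beliefs of a learner that tests new items only in the last position. The displayed items are in the right order, and no tested item does better than the last one.

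The greedy list of [1], which takes the best item in every position, is stable. Stability is much weaker, since it requires the best item only in the last position. It still implies a constant approximation ratio.

**Theorem 1.** *Let $g$ have curvature at most $\kappa$. Every stable list satisfies*
$$f(A)\ge\gamma_\kappa f(A^*),\qquad \gamma_\kappa=\frac{K}{K+\kappa(K-1)}.$$
*More generally, let $\varepsilon\in[0,1)$. If $\min_k b_k\ge(1-\varepsilon)\max_{e\notin S}w(e\mid S)$, then $f(A)\ge(1-\varepsilon)\gamma_\kappa f(A^*)$.*

*Proof.* See Appendix A. ∎

## 4 Algorithms

Each item starts with one arbitrary response in $\{0,1\}$. Let $\chi_t(e)$ indicate that $e$ is observed in round $t$, and let its response $X_t(e)$ indicate that it is clicked. The *count* of $e$ is $N_t(e)=1+\sum_{s<t}\chi_s(e)$, and $\hat w_t(e)$ is the mean of these $N_t(e)$ responses.

An *index policy* does the following in round $t$.

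1. Compute $U_t(e)=\phi\big(\hat w_t(e),\,\beta_t/N_t(e)\big)$ for every item.
2. Rank all items by decreasing $U_t$, breaking ties by a fixed rule.
3. Display the first $K$ items in this order, and record the responses of those observed.

We require $\phi:[0,1]\times[0,\infty)\to[0,\infty)$ to be continuous, concave, and nondecreasing in both arguments, with $\phi(p,0)=p$ and $\lim_{r\to\infty}\phi(0,r)\ge1$. We require $\beta_t>0$ to be nondecreasing, with $\beta_t\to\infty$ and $\beta_{2t}/\beta_t\to1$. In particular, $\beta_t=o(t)$.

Both algorithms of [3] are index policies. For $t\ge3$:

- CascadeUCB1 has $\phi(p,r)=p+\sqrt{1.5r}$ and $\beta_t=\log(t-1)$.
- CascadeKL-UCB has $\phi(p,r)=\max\{q:\mathrm{kl}(p,q)\le r\}$ and $\beta_t=\log t+3\log\log t$. This $\phi$ is concave because the Bernoulli divergence $\mathrm{kl}$ is jointly convex.

The analysis in [3] leaves the order of the displayed items free, since it does not affect the reward there. Our analysis needs the decreasing order.

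We use the following property in place of confidence intervals.

**Lemma 1.** *For every item and round,*
$$U_{t+1}(e)\ge U_t(e)+\chi_t(e)\,\frac{X_t(e)-U_t(e)}{N_t(e)+1}.\tag{1}$$
*If $e$ is not observed, then also $U_{t+1}(e)\le U_t(e)\,\beta_{t+1}/\beta_t$.*

*Proof.* Suppose that $e$ is observed, and drop it from the notation. Then
$$\Big(\hat w_{t+1},\frac{\beta_t}{N_t+1}\Big)=\frac{N_t}{N_t+1}\Big(\hat w_t,\frac{\beta_t}{N_t}\Big)+\frac1{N_t+1}(X_t,0).$$
Concavity, $\phi(X_t,0)=X_t$, and $\beta_{t+1}\ge\beta_t$ give (1). If $e$ is not observed, only $\beta_t$ changes. Monotonicity and concavity give $\phi(p,r)\le\phi(p,ur)\le u\,\phi(p,r)$ for $u\ge1$, which proves both claims. ∎

## 5 Analysis

Our main result is that index policies find stable lists.

**Theorem 2.** *Run an index policy on a generic instance. Almost surely there is a stable list $A_\infty=(a_1,\dots,a_K)$, with attraction probabilities $b_1,\dots,b_K$, such that the following holds.*

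1. *If $b_K>0$, then $A_t$ begins with $a_1,\dots,a_{K-1}$ for all large $t$, and $A_t=A_\infty$ in all but $O(\beta_n)$ of the first $n$ rounds.*
2. *If $b_K=0$, then for all large $t$, the list $A_t$ agrees with $A_\infty$ in the positions where $b_k>0$, and its other items have attraction probability zero.*

*Proof.* See Appendix B. ∎

By Theorems 1 and 2, CascadeKL-UCB and CascadeUCB1 satisfy
$$\sum_{t=1}^n\Big(f(A^*)-\frac{f(A_t)}{\gamma_\kappa}\Big)\le O(\log n)\qquad\text{almost surely.}\tag{2}$$
The list $A_\infty$ and the hidden constant are random.

The reason for convergence is that an item is at its most attractive in the first position. A well-sampled item that reaches the top therefore does at least as well there as its record predicts. By (1), the largest index then drifts upward, however often the top item changes. This settles the first position, and the argument repeats down the list.

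Diminishing returns are essential. Suppose that $K=L=2$ and both items were more attractive in the second position than either is in the first. Then neither order could persist, because the indices would converge to values in the opposite order.

Ties can be removed by *thinning*. Before the first round, draw independent numbers $\lambda_e$ uniformly from $[1-\varepsilon,1]$. Record each click on $e$ as a one with probability $\lambda_e$, and as a zero otherwise.

**Corollary 1.** *Let $\varepsilon\in(0,1)$. On every instance, generic or not, CascadeKL-UCB and CascadeUCB1 with thinning satisfy (2) with $(1-\varepsilon)\gamma_\kappa$ in place of $\gamma_\kappa$.*

*Proof.* See Appendix B.4. ∎

Neither the set of limits nor the ratio can be improved.

**Theorem 3.** *Fix any index policy.*

1. *Consider a generic instance with $w(e\mid S)>0$ whenever $e\notin S$ and $|S|<K$. Every stable list equals $A_\infty$ with positive probability.*
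2. *For every $K\ge2$, $\kappa\in(0,1]$, and $\delta>0$, there is a generic probabilistic coverage instance of curvature at most $\kappa$ on which $f(A_\infty)\le(\gamma_\kappa+\delta)f(A^*)$ with positive probability.*

*Proof.* See Appendix C. ∎

For comparison, the guarantees in [1, 6] use topic features and are stated with the ratio
$$(1-1/e)\max\Big\{\frac1K,\ 1-\frac{K-1}{2}c_{\max}\Big\}.$$
The ratio $\gamma_\kappa$ is larger whenever $(K-1)c_{\max}\ge0.42$ or $\kappa\le0.58$. This compares guarantees, not algorithms. Theorem 1 also applies to the greedy list, and the regret bounds in [1, 6] hold at finite horizons, while (2) is asymptotic.

## 6 Examples

### 6.1 The Synthetic Problem

The synthetic problem in [1] has $K=2$ and $\theta^*=(0.6,0.4,0)$. Items 1 and 2 have attractiveness $0.5$ in topic 1, item 3 has attractiveness $0.5$ in topic 2, and 50 other items cover only topic 3. The lists $(1,3)$ and $(2,3)$ are optimal.

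Items 1 and 2 are tied, so first lower the attractiveness of item 2 to any $q\in[0.4,0.5)$. This instance is generic. Item 3 always attracts with probability $0.2$. Each of items 1 and 2 attracts with probability at most $0.18$ when it follows the other, and at least $0.24$ otherwise. Hence the stable lists are $(1,3)$ and $(2,3)$, and CascadeKL-UCB converges to one of them.

On the original instance, thinning with $\varepsilon<1/4$ preserves the order of the values $0.3>0.2>0.15$. The limit is then almost surely optimal.

### 6.2 Feature-Based Baselines

LSBGreedy and CascadeLinUCB keep a Gram matrix $\Sigma_t=\sigma^2I+\sum xx^{\mathsf T}$ and the corresponding ridge estimate $\bar\theta_t$, obtained by regressing click indicators on features $x$. They fill the positions in turn, each time maximizing
$$x^{\mathsf T}\bar\theta_t+\alpha_t\sqrt{x^{\mathsf T}\Sigma_t^{-1}x}.$$
As in [1], LSBGreedy uses $x=\Delta(e\mid S)$ and updates on all displayed items. CascadeLinUCB uses $x=\Delta(e\mid\emptyset)$ and updates on the observed items.

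**Theorem 4.** *For each of these algorithms and every $\delta>0$, there is a generic probabilistic coverage instance with $L=3$ and $K=d=2$ with the following properties.*

1. *For any $\sigma>0$ and any deterministic $\alpha_t=o(\sqrt t)$, with positive probability $f(A_t)\le\delta f(A^*)$ for all large $t$.*
2. *The only stable list is optimal, so every index policy converges to an optimal list.*

*Proof.* See Appendix C. ∎

An index policy can undervalue an item only through that item's own responses. A linear learner can undervalue it through small biases in the responses to other items, and further data confirm the error.

## 7 Related Work

Kveton et al. [3] analyzed CascadeUCB1 and CascadeKL-UCB when attraction probabilities do not depend on the list. They also observed robustness to a different violation of their model in experiments. Gupta et al. [1] introduced the model studied here, building on linear submodular bandits [4], and Li et al. [6] added relevance features. Those analyses concern learners that know the coverage function.

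Diversity can also be learned without features by design. Ranked bandits [9] and the online greedy algorithm [10] run a separate learner in each position, and achieve the ratio $1-1/e$ for their set objectives. Foster and Rakhlin [11] build local search into a bandit algorithm. The policies that we study have one index per item and no such mechanism.

The number $K/(2K-1)$ is the classical ratio of interchange search for submodular set functions [7], and curvature was introduced by Conforti and Cornuéjols [8]. The first step in our proof of Theorem 1 is an exchange argument in this tradition. However, $f$ is not a set function, and a stable list only needs to resist exchanges in its last position.

General bounds for misspecified bandits lose a term in each round that grows with the model error [12]. Here that error can be as large as the attraction probabilities. Banerjee and Gopalan [13] identify misspecified instances on which standard algorithms still find the optimal action. We instead determine a multiplicative guarantee over a class where they may not.

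Stable lists are analogues of the Berk–Nash equilibria of Esponda and Pouzo [14]. For misspecified Bayesian learners, Esponda et al. [15] describe long-run action frequencies, which need not converge. Fudenberg et al. [16] give conditions under which an equilibrium is reached with positive probability, in the same spirit as Theorem 3. These results concern Bayesian learners and do not give the convergence in Theorem 2.

## 8 Conclusions and Future Work

Ranking items by optimistic click rates is enough to diversify a list. In the diverse cascade model it almost surely earns more than half of the optimal click probability in the long run, and we determined the exact fraction for every list length and curvature.

Three questions remain open. We do not bound the time needed to settle, and the experiments in [1] suggest that it is long when there are many items. Our lower bounds hold with positive but unquantified probability, so the best ratio in expectation may be larger. Finally, we do not know whether thinning is needed when there are ties.

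## Appendix A: Proof for Stable Lists

A stable list satisfies the general hypothesis of Theorem 1 with $\varepsilon=0$, so we prove the general claim.

Let $F(x)=1-\prod_k(1-x_k)$. Let $q_1\ge\dots\ge q_K=\tau$ be the attraction probabilities of $A$ in sorted order, and let $B_r=q_1+\dots+q_r$. Write $b(a)$ for the attraction probability of item $a$ in $A$, so that $g(S)=\sum_{a\in S}b(a)\le B_K-\tau$.

Let $J$ be any set of $r$ items, where $1\le r\le K$. Curvature, submodularity, and the hypothesis give
$$g(J)+(1-\kappa)\sum_{a\in S\setminus J}b(a)\le g(J\cup S)\le g(S)+\frac{|J\setminus S|\,\tau}{1-\varepsilon}.$$
Therefore
$$\begin{aligned}
(1-\varepsilon)g(J)&\le\kappa g(S)+(1-\kappa)\sum_{a\in S\cap J}b(a)+|J\setminus S|\,\tau\\
&\le\kappa\big(B_K+(r-1)\tau\big)+(1-\kappa)B_r\\
&\le B_r+\kappa(B_K-q_1),
\end{aligned}\tag{3}$$
where the last step uses $(r-1)\tau\le B_r-q_1$.

Let $o$ be the vector of attraction probabilities of $A^*$, and let
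$$z=\big(q_1+\kappa(B_K-q_1),\,q_2,\dots,q_K\big).$$
By submodularity, the entries of $o$ that belong to a set $J$ of items sum to at most $g(J)$. So (3) shows that, for every $r$, the $r$ largest entries of $(1-\varepsilon)o$ sum to at most the $r$ largest entries of $z$.

By the weak majorization inequality [17], this implies $\sum_k\psi((1-\varepsilon)o_k)\le\sum_k\psi(z_k)$ for every increasing convex $\psi$. If $z_1<1$, we take $\psi(x)=-\log(1-x)$ and get $F((1-\varepsilon)o)\le F(z)$. If $z_1\ge1$, the same inequality holds because $F(z)\ge1$.

The identity $F(x)=\sum_kx_k\prod_{i>k}(1-x_i)$ gives both $F((1-\varepsilon)o)\ge(1-\varepsilon)F(o)$ and $F(q)\ge B_K\prod_{i\ge2}(1-q_i)$. Since $q_1\ge B_K/K$,
$$(1-\varepsilon)f(A^*)\le F(z)=F(q)+\kappa(B_K-q_1)\prod_{i\ge2}(1-q_i)\le\Big(1+\kappa\frac{K-1}{K}\Big)f(A).\qquad∎$$

## Appendix B: Proof for Convergence

### B.1 Preliminaries

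For a displayed item $e$, let $w_t(e)$ be its attraction probability in $A_t$. Besides genericity, we use only three properties of the model.

- **(M1)** $w(e\mid S)$ is nonincreasing in $S$ and lies in $[0,c_{\max}]$.
- **(M2)** If $w(z\mid S)=0$ for all $z\in Z$, then $w(e\mid S\cup Z)=w(e\mid S)$ for $e\notin S\cup Z$. This holds because $g(S\cup Z)=g(S)$ and $g$ is monotone and submodular.
- **(M3)** The observed items form a prefix of the list. Given the past, a displayed item $e$ is observed with probability $\pi_t(e)\ge\rho:=(1-c_{\max})^{K-1}$. Given also that it is observed, its response has mean $w_t(e)$.

For a nonempty $H\subseteq E$, the *leader* $\ell_t(H)$ is its highest-ranked item in round $t$. With $\ell=\ell_t(H)$, define
$$\xi_t^H=\chi_t(\ell)\,\frac{X_t(\ell)-w_t(\ell)}{N_t(\ell)+1},$$
which is zero if $\ell$ is not observed. The following statements hold almost surely.

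- **(P1)** For every $H$, the series $\sum_t\xi_t^H$ converges. It is a martingale whose squared increments sum to at most $L\sum_j j^{-2}$.
- **(P2)** If $N_t(e)\to\infty$, then $\sum_{s<t}\chi_s(e)(X_s(e)-w_s(e))=o(N_t(e))$. This follows from (P1) with $H=\{e\}$ and Kronecker's lemma.
- **(P3)** There is $C_0<\infty$ such that, for every $x>0$, at most $2Lx/\rho+C_0$ rounds display an item with count below $x$. Indeed, by the martingale strong law, item $e$ is displayed at most $2N_t(e)/\rho+O(1)$ times before round $t$.
- **(P4)** For every $S$ with $|S|<K$, let $e_s=\ell_s(E\setminus S)$, which is always displayed. Then $\sum_{s\le t}(\chi_s(e_s)-\pi_s(e_s))\,(w(e_s\mid S)-U_s(e_s))^+=o(t)$, again by the martingale strong law.

Fix a sample path with these properties. The rest of the argument is deterministic.

A statement holds *typically* if the rounds in which it fails have density zero. For $\epsilon\in(0,1]$, round $t$ is *$\epsilon$-heavy* if every displayed item has count at least $\epsilon t$. By (P3), all but $2L\epsilon n/\rho+C_0$ of the first $n$ rounds are $\epsilon$-heavy.

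A round is *regular* if it is $\rho/(16L)$-heavy. For all large $t$, at least half of the rounds in $[t,2t)$ are regular. In particular, the intervals $[t,4t]$ with $t$ regular cover all large rounds.

In regular rounds, (P2) and $\beta_t=o(t)$ show that the displayed items, and hence all items, have index at most $c_{\max}+o(1)$. An item with bounded count would have $\liminf_t U_t(e)\ge1$. Therefore $N_t(e)\to\infty$ for every item.

### B.2 Settling One Position

In this subsection, suppose that a set $S$ with $|S|<K$ typically fills the first $|S|$ positions. Define
$$R=E\setminus S,\qquad\mu_e=w(e\mid S),\qquad e_t=\ell_t(R),\qquad M_t=U_t(e_t),\qquad y_t=(\mu_{e_t}-M_t)^+.$$
Outside a set of rounds of density zero, a displayed item $e\in R$ has $w_t(e)\le\mu_e$. So for every fixed $\epsilon>0$, (P2) gives
$$U_t(e)\le\mu_e+o(1)\qquad\text{whenever }e\in R\text{ and }N_t(e)\ge\epsilon t.\tag{4}$$

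**Lemma 2.** *Fix $\epsilon\in(0,1]$. As $t\to\infty$ through $\epsilon$-heavy rounds, uniformly in $t'\in[t,8t]$,*
$$M_{t'}\ge M_t+\frac{\rho}{8t}\sum_{s=t}^{t'-1}y_s-o(1).$$

*Proof.* Items with small counts need not satisfy (4), so we follow the largest index in a growing set of well-sampled items.

Fix $\zeta\in(0,1)$ and start with $H=\{e_t\}$. Before each round $s\in[t,t']$, as long as some $e\in R\setminus H$ has $N_s(e)\ge\zeta^{|H|}\epsilon t$, add it to $H$. Call the resulting set $H_s$. The rounds split into at most $L$ intervals, or *phases*, on which $H_s$ is constant. In a phase with $|H_s|=i$, members have count at least $\zeta^{i-1}\epsilon t$, and the other items of $R$ have count below $\zeta^i\epsilon t$.

Let $G_s=\max_{e\in H_s}U_s(e)$. Then $G_t=M_t$ and $G_{t'}\le M_{t'}$. Inequality (4) applies to all members, so $G_s\le2$ for large $t$. Applying (1) to $\ell=\ell_s(H_s)$ gives
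$$G_{s+1}-G_s\ge\xi_s^{H_s}+D_s,\qquad D_s=\chi_s(\ell)\,\frac{w_s(\ell)-G_s}{N_s(\ell)+1}.$$
By (P1), the terms $\xi_s^{H_s}$ sum to $o(1)$ over each phase.

Call round $s$ *exceptional* if $S$ does not fill the first $|S|$ positions or $e_s\notin H_s$. In any other round, $\ell=e_s$, $G_s=M_s$, and $w_s(\ell)=\mu_{e_s}$. Then (4) and $\zeta^L\epsilon t\le N_s(\ell)+1\le8t$ give
$$D_s\ge\frac{\chi_s(e_s)\,y_s}{8t}-o(1/t).$$

By (P3), a phase with $|H_s|=i$ has at most $2L\zeta^i\epsilon t/\rho+o(t)$ exceptional rounds. In each of them,
$$D_s\ge-\frac{2}{\zeta^{i-1}\epsilon t}\ge\frac{\chi_s(e_s)\,y_s}{8t}-\frac{3}{\zeta^{i-1}\epsilon t}.$$

Summing over all rounds and using (P4),
$$M_{t'}\ge M_t+\frac{\rho}{8t}\sum_{s=t}^{t'-1}y_s-\frac{6L^2\zeta}{\rho}-o(1).$$
Since $\zeta$ is arbitrary, the lemma follows. ∎

The errors in Lemma 2 could accumulate over infinitely many intervals. The drift term prevents this.

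**Lemma 3.** *There is a number $m$ such that $M_t\to m$ along regular rounds and typically $\mu_{e_t}=m$.*

*Proof.* Let $m$ be the limit superior of $M_t$ along regular rounds, which is finite by (4). Take $v<m$ and $\delta>0$ such that $[v-2\delta,v+2\delta]$ contains none of the values $\mu_e$.

Let $t$ be a large regular round with $M_t\ge v$, and let $t'\in[2t,4t)$ be regular. By Lemma 2, $M_s\ge v-\delta$ throughout $[t,t']$. By (4), every regular $s\in[t,2t)$ then has $\mu_{e_s}\ge v-2\delta$, and hence $\mu_{e_s}>v+2\delta$. There are two cases.

- If one of these rounds has $M_s\ge v+\delta$, then Lemma 2 started at $s$ gives $M_{t'}\ge v$.
- Otherwise each of them has $y_s\ge\delta$, and Lemma 2 gives $M_{t'}\ge v+\rho\delta/16-o(1)\ge v$.

In both cases the argument can be repeated from $t'$. Hence $\liminf_tM_t\ge v-\delta$, where $t$ now ranges over all rounds. Letting $\delta\downarrow0$ and $v\uparrow m$ gives $\liminf_tM_t\ge m$. This proves the first claim.

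Now fix $\epsilon$. Applying Lemma 2 from an $\epsilon$-heavy round $s$ to a regular round in $[s,2s)$ gives $M_s\le m+o(1)$. Thus $M_s\to m$ along $\epsilon$-heavy rounds. There are finitely many values $\mu_e$, so (4) shows that $\mu_{e_s}\ge m$ in all large $\epsilon$-heavy rounds.

Next apply Lemma 2 to regular rounds $t\in[n,2n)$ and $t'\in[4n,8n)$. This gives $\sum_{2n\le s<4n}y_s=o(n)$. In large $\epsilon$-heavy rounds with $\mu_{e_s}>m$, the term $y_s$ is bounded away from zero, so these rounds have density zero.

The rounds with $\mu_{e_s}\ne m$ therefore have upper density at most $2L\epsilon/\rho$. Let $\epsilon\downarrow0$. ∎

### B.3 Proof of Theorem 2

**Step 1: The typical prefix.** Apply Lemma 3 with $S=\emptyset$. As long as $m>0$ and $|S|<K-1$, genericity gives a unique item of $R$ with $\mu_e=m$. This item typically occupies position $|S|+1$, so we add it to $S$ and apply the lemma again.

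The process ends with a set $S=\{a_1,\dots,a_k\}$ and a number $m$, where either $m=0$, or $m>0$ and $k=K-1$. From now on, $R$, $\mu_e$, $e_t$, and $M_t$ refer to this $S$.

Each $a_j$ is typically displayed with the same attraction probability $b_j>0$. By (P2) and (P3), $U_t(a_j)\to b_j$ along all rounds. Comparing indices in regular rounds that begin with $a_1,\dots,a_k$, and using genericity, we obtain
$$b_1>\dots>b_k>m.\tag{5}$$

**Step 2: No item is undervalued.** A rarely displayed item could still receive most of its observations in atypical rounds. We show nevertheless that, for every $e\in R$,
$$\liminf_t\hat w_t(e)\ge\mu_e\qquad\text{and}\qquad\mu_e\le m.\tag{6}$$

*Case $m>0$.* Let $V_t$ be the second largest index in $R$, or zero if $|R|=1$. If $V_s<\min_{a\in S}U_s(a)$, then $A_s$ consists of $S$ and $e_s$ in some order. The other items of $R$ are then unobserved, and Lemma 1 gives $V_{s+1}\le V_s\beta_{s+1}/\beta_s$.

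Start from a large regular round $t$, where $V_t\le m+o(1)$. By (5) and induction on $s$,
$$V_s\le V_t\,\beta_s/\beta_t\le m+o(1)<\min_{a\in S}U_s(a)\qquad\text{for all }s\in[t,4t].$$
So in every large round, only items of $S$ can precede a displayed item $e\in R$, and its attraction probability is at least $\mu_e$. Since $N_t(e)\to\infty$, (P2) gives the first part of (6). The second follows from $\hat w_t(e)\le M_t$.

*Case $m=0$.* It suffices to show that $H=\{e\in R:\mu_e>0\}$ is empty. Suppose not, and let $\mu=\min_{e\in H}\mu_e$ and $G_t=\max_{e\in H}U_t(e)$. No item of $H$ precedes $\ell=\ell_t(H)$. By (M1) and (M2), $w_t(\ell)\ge\mu$ whenever $\ell$ is displayed. With $\eta_t=\chi_t(\ell)/(N_t(\ell)+1)$, inequality (1) gives
$$G_{t+1}\ge(1-\eta_t)G_t+\eta_t\mu+\xi_t^H.$$

In the $j$-th round in which an item of $H$ is observed, the leader is observed and has count at most $j$. Hence $\sum_t\eta_t=\infty$. Let $r_t=\sum_{s\ge t}\xi_s^H$, which tends to zero by (P1). Then
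$$G_{t+1}+r_{t+1}\ge(1-\eta_t)(G_t+r_t)+\eta_t(\mu+r_t),$$
so $\liminf_tG_t\ge\mu>0$. This contradicts $G_t\le M_t\to0$ along regular rounds.

**Step 3: The prefix freezes.** Assume $k\ge1$, since otherwise there is nothing to prove. Let $t$ be a large regular round. Let $s\in[t,4t]$, and suppose that $S$ fills the first $k$ positions throughout $[t,s)$.

In those rounds, a displayed item $e\in R$ has attraction probability exactly $\mu_e$, in both cases of Step 2. By (P2), $\hat w_s(e)$ is within $o(1)$ of a convex combination of $\hat w_t(e)$ and $\mu_e$. With (6), this gives
$$\hat w_s(e)\le\hat w_t(e)+o(1),\qquad\frac{\beta_s}{N_s(e)}\le(1+o(1))\frac{\beta_t}{N_t(e)},$$
uniformly in $s$.

The ratio $\beta_t/N_t(e)$ is bounded along regular rounds, because $\phi(0,\beta_t/N_t(e))\le M_t\to m<1$. The function $\phi$ is monotone and uniformly continuous on bounded sets, so
$$U_s(e)\le U_t(e)+o(1)\le m+o(1).$$
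By (5), $S$ fills the first $k$ positions in round $s$ too. By induction this holds throughout $[t,4t]$, and hence in all large rounds. Since $U_t(a_j)\to b_j$, the order is eventually $a_1,\dots,a_k$.

**Step 4: The remaining positions.** If $m=0$, then (6) shows that every item has attraction probability zero after $S$. Any completion of $(a_1,\dots,a_k)$ is stable, and part 2 of the theorem holds.

If $m>0$, let $a_K$ be the unique item of $R$ with $\mu_e=m$. The list $(a_1,\dots,a_K)$ is stable by (5) and (6), and $U_t(a_K)\to m$ as in Step 1.

For every other $e\in R$, Step 3 and (P2) give $\hat w_t(e)\to\mu_e<m$. In a large round, $e$ is displayed only if $U_t(e)\ge U_t(a_K)$. This forces $\beta_t/N_t(e)\ge r_0$ for a constant $r_0>0$. Up to round $n$, such a display therefore requires $N_t(e)\le\beta_n/r_0$. By (P3), this occurs in $O(\beta_n)$ rounds, which proves part 1. ∎

### B.4 Proof of Corollary 1

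Condition on the numbers $\lambda_e$. The recorded responses satisfy (M1)–(M3) with $\lambda_ew(e\mid S)$ in place of $w(e\mid S)$, and these values are almost surely generic. So Theorem 2 holds with a limit that is stable for them.

Let $b_k$ be the true attraction probabilities of this limit, and let $S$ be its first $K-1$ items. For all $k$ and all $e\notin S$,
$$b_k\ge\lambda_{a_k}b_k\ge\lambda_ew(e\mid S)\ge(1-\varepsilon)w(e\mid S).$$
The general form of Theorem 1 completes the proof. ∎

## Appendix C: Proofs for Lower Bounds

A *user* assigns to each list a distribution over the $K+1$ outcomes, namely a click on one position or no click. Both proofs compare the true user with one for whom the learner's model is correct.

**Lemma 4.** *Let users $P$ and $Q$ agree on a set $\mathcal A$ of lists, and let $P$ give every outcome of every list positive probability. Fix a deterministic algorithm and its initial state. Let $\mathcal E$ be an event on which $A_t\in\mathcal A$ for all large $t$. If $\mathcal E$ has positive probability under $Q$, then it has positive probability under $P$.*

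*Proof.* Let $\mathcal E_T=\mathcal E\cap\{A_t\in\mathcal A\text{ for all }t>T\}$. By countable additivity, there are $T$ and a history $h$ of $T$ rounds with $Q(h\cap\mathcal E_T)>0$. We have $P(h)>0$. After $h$, the two processes can be coupled to coincide until a list outside $\mathcal A$ is displayed. Hence $P(\mathcal E_T\mid h)=Q(\mathcal E_T\mid h)>0$. ∎

### C.1 Proof of Theorem 3

**Part 1.** Let $A$ be stable, with first $K-1$ items $S$. Let $Q$ be the ordinary cascade model in which $a_k$ attracts with probability $b_k$ for $k<K$, and each $e\notin S$ attracts with probability $w(e\mid S)$.

These probabilities are positive and distinct. So $Q$ is generic, and its only stable list is $A$. By Theorem 2, under $Q$ the policy almost surely converges to $A$, and eventually displays only lists that begin with $a_1,\dots,a_{K-1}$. The true user agrees with $Q$ on all such lists, so Lemma 4 applies.

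**Part 2.** By continuity of $\gamma_\kappa$, we may assume $\kappa<1$. Take $2K-1$ items and $2K$ topics. Item $i$ has attractiveness 1 in topic $i$. For $1\le i<K$, item $K+i$ also has attractiveness $\kappa$ in topic $i$. All other values are zero.

For a small $\varepsilon<\min\{\kappa,1/(2K)\}$, choose
$$\varepsilon>\theta^*_1>\dots>\theta^*_{2K-1}>\varepsilon(1-\varepsilon),$$
and put the remaining mass on topic $2K$. The possible attraction probabilities are:

- $\theta_i^*$ or $(1-\kappa)\theta_i^*$ for item $i<K$;
- $\theta_K^*$ for item $K$;
- $\theta^*_{K+i}+\kappa\theta_i^*$ or $\theta^*_{K+i}$ for item $K+i$.

They are positive, and the instance is generic for almost every choice of $\theta^*$. The curvature is at most $\kappa$ because $\theta^*_{K+i}\ge(1-\kappa)\theta^*_i$.

The list $(1,\dots,K)$ is stable and has click probability at most $K\varepsilon$. The list $(K,\dots,2K-1)$ has click probability $(K+\kappa(K-1))\varepsilon-O(\varepsilon^2)$. Take $\varepsilon$ small enough and apply part 1. ∎

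### C.2 Proof of Theorem 4

Let $\theta^*=(1/2,1/2)$, and let items 1, 2, and 3 have attractiveness vectors
$$(\varepsilon,0),\qquad(\varepsilon/2,\eta),\qquad(0,1).$$
Put $h=(1-\varepsilon)\varepsilon/2$, so that $\Delta(2\mid\{1\})=(h,\eta)$. Choose $\eta=h\varepsilon/(2-\varepsilon)$ for LSBGreedy and $\eta=\varepsilon^2/2$ for CascadeLinUCB.

In every list, the attraction probabilities of the three items are within $O(\varepsilon^2)$ of $\varepsilon/2$, $\varepsilon/4$, and $1/2$, respectively. For small $\varepsilon$, the instance is therefore generic, and its only stable list is $(3,1)$. This list is optimal, since $(1,3)$ has the same value and all other lists are worse. This proves part 2. Also, $f((1,2))\le\varepsilon\le2\varepsilon f(A^*)$.

Let $\tilde\theta=(1/2,0)$, and define a user $Q$ as follows.

- For LSBGreedy, the click falls on position $k$ with probability $\langle\Delta(a_k\mid\{a_1,\dots,a_{k-1}\}),\tilde\theta\rangle$.
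- For CascadeLinUCB, $Q$ is the ordinary cascade model with attraction probabilities $\langle\Delta(e\mid\emptyset),\tilde\theta\rangle$.

Under $Q$, the algorithm's regression is correctly specified with parameter $\tilde\theta$. In each of the six lists, the two feature vectors are linearly independent. Both enter the update with conditional probability at least $1/2$. So the smallest eigenvalue of $\Sigma_t$ almost surely grows linearly in $t$.

By the martingale strong law, $\bar\theta_t\to\tilde\theta$. The exploration terms vanish because $\alpha_t=o(\sqrt t)$. Under $\tilde\theta$, item 1 is strictly best in the first position, and item 2 is strictly best after it. Thus, under $Q$, almost surely $A_t=(1,2)$ for all large $t$.

The true user agrees with $Q$ on the list $(1,2)$. Both click on the first position with probability $\varepsilon/2$. Agreement on the second position is the identity $(1-\varepsilon/2)(h+\eta)/2=h/2$ for LSBGreedy, and the identity $(h+\eta)/2=\varepsilon/4$ for CascadeLinUCB. Lemma 4 with $\mathcal A=\{(1,2)\}$ and $\varepsilon\le\delta/2$ proves part 1. ∎
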